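\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\sl Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Localization of All Unstable Modes in Elastic Networks with Weak Cauchy-Tailed Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We take the Hessian of a uniformly stable, finite-range elastic network in any dimension, and add independent random force constants of width $\eps$ with Cauchy-like tails. We prove that for $\eps$ below a positive threshold the whole negative spectrum is pure point, and that a mode of eigenvalue $\lambda<0$ decays exponentially at a rate at least $c\min(1,\sqrt{|\lambda|})$. No interval below zero is left out, although the dipolar coupling between unstable spots is not summable at $\lambda=0$. For the scalar hypercubic lattice with weak Cauchy disorder in $d\ge2$, the decay length of the conductance is of order $|\lambda|^{-1/2}$ as $\lambda\to0^-$, so it diverges exactly at zero frequency. The proof rests on a renormalization inequality for the Landauer conductance whose constants do not depend on the length scale. Light-tailed disorder and the spectral type at $\lambda>0$ are not treated.
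\end{abstract}

\maketitle

\paragraph{Introduction.} The trapping of waves by disorder~\cite{Anderson} affects vibrations as well as electrons. In a liquid the relevant operator is the Hessian of the potential energy, a Euclidean Random Matrix whose eigenvectors are the Instantaneous Normal Modes (INM)~\cite{Keyes}. Some of its eigenvalues are negative. An extended unstable mode suggests a collective rearrangement, while a localized one involves few particles. Bembenek and Laird~\cite{BL} proposed that below some temperature \emph{all} unstable modes are localized, and a similar transition for saddle points has been linked to the mode-coupling crossover~\cite{CNB}. The question is whether the localized region can reach zero frequency while unstable modes still have a positive density.

Ciliberti {\sl et al.}~\cite{source} estimated the negative mobility edge by making the matrix elements independent, placing them on a random graph, and solving the resulting cavity equation~\cite{ACAT} numerically. Mobility edges on trees are now under rigorous control in several cases~\cite{trees}. Lattices with independent force constants of both signs are a standard finite-dimensional model of the INM, and have been studied by effective-medium and numerical methods~\cite{TE,MRS}. The usual proofs of localization at weak disorder~\cite{weak} stop at a positive distance from the unperturbed band. For the Anderson model, recent preprints~\cite{OAI} give complete localization in $d=2$ and a band of extended states in $d\ge3$, but do not locate the edge.

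For vibrations there is a specific obstacle. At an eigenvalue $\lambda<0$, two soft spots at distance $R$ interact like elastic dipoles, with strength $R^{-d}$, up to $R\sim|\lambda|^{-1/2}$. This is Levitov's marginal case~\cite{Levitov}. However weak the disorder, the expected number of resonant partners of a mode diverges logarithmically as $\lambda\to0^-$. One has to show that arbitrarily many generations of resonances do not add up to transport.

In this Letter we show this for weak independent disorder with Cauchy-like tails, on top of an arbitrary uniformly stable network. To our knowledge, localization up to zero frequency has not been proved before for an unstable network in three dimensions. As in the scaling theory~\cite{AALR}, the quantity we follow from one scale to the next is the dimensionless conductance.

\paragraph{Unstable modes of an elastic network.} Distances in $\mathbb{R}^d$ are taken in the maximum norm. Particles sit at points $x_i$, and each half-open unit cube of the integer grid contains between $1$ and $n_0$ of them. A \emph{bond} is a pair at distance at most $r$, where $r\ge2$. Displacements $u_i$ have $q$ components, and $\|\nabla u\|^2=\sum_{\rm bonds}|u_i-u_j|^2$. The background Hessian $H_0$ is given by
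\begin{equation}
\langle u,H_0u\rangle=\sum_{\rm bonds}(u_i-u_j)^\dagger M_{ij}(u_i-u_j)\ \ge\ \gamma\|\nabla u\|^2 . \label{stable}
\end{equation}
The $M_{ij}$ are real symmetric matrices of norm at most $1$, and the inequality, with $\gamma>0$, is our stability assumption. Individual blocks may vanish or be indefinite. No periodicity or independence is required, so $H_0$ may be the Euclidean matrix of any amorphous configuration that meets these conditions.

A \emph{spring} $e$ is a bond $(i,j)$ together with a real vector $n_e$, $|n_e|\le1$. It is located at $x_e=x_i$, and defines a vector $b_e$ by $\langle b_e,u\rangle=n_e\cdot(u_i-u_j)$. Let $P$ be any set of springs, with at most $n_0$ on each bond. We study
\begin{equation}
H=H_0+\sum_{e\in P}V_e\,b_eb_e^\dagger,\qquad
\mathsf{p}(V)\propto\frac{h(V)}{V^2+\eps^2}, \label{model}
\end{equation}
where the $V_e$ are independent with density $\mathsf{p}$, and $0<\eps\le1$. The function $h$ is fixed, strictly positive and H\"older continuous on the circle $\mathbb{R}\cup\{\infty\}$. The choice $h=1$ is the Cauchy law. A fraction of order $\eps$ of the springs is strongly negative, so $\eps$ plays the role of a temperature.

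The matrix $H$ obeys the translational sum rule. It is almost surely essentially self-adjoint on finitely supported vectors. Indeed, the springs with $|V_e|$ above a large constant form only finite clusters, so $H$ is a direct sum of finite matrices plus a bounded operator. Below, $c$, $C$ and $\eps_0$ are positive constants that depend only on $d,q,n_0,r,\gamma,h$, and
\[
\mu=\min\big(1,\sqrt{|\lambda|}\big).
\]

\begin{theorem}\label{T1}
For $\eps\le\eps_0$, almost surely the spectrum of $H$ in $(-\infty,0)$ is pure point, and every eigenvector $u$ with eigenvalue $\lambda<0$ satisfies $|u_i|\le C_u\,e^{-c\mu|x_i|}$.
\end{theorem}

To define the conductance, call a spring \emph{open} if $V_e$ is replaced by $-\ii\eps$, which amounts to attaching a lead to it. Otherwise call it \emph{closed}. Let $\cB f=\sum_{e\in P}f_eb_e$. The operators with all springs open, and with only a finite set $\Omega$ closed, are
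\[
H_*=H_0-\ii\eps\cB\cB^\dagger-\lambda,\qquad
H_\Omega=H_*+\sum_{e\in\Omega}(V_e+\ii\eps)b_eb_e^\dagger .
\]
The letter $Q$ will denote a cube of the grid $L\mathbb{Z}^d$, of side $L=4^k$ with $k\ge0$, and $aQ$ the concentric cube of side $aL$. We identify a region with the set of springs of $P$ located in it. The Landauer conductance~\cite{FL} of the shell $\Omega=3Q\setminus Q$ is
\[
g_Q=\sum_{e\in Q}\ \sum_{e'\notin3Q}\big|2\eps\langle b_e,H_\Omega^{-1}b_{e'}\rangle\big|^2 .
\]

\begin{theorem}\label{T2}
For $\eps\le\eps_0$, every $\lambda<0$ and every $Q$,
\[
\E\min(1,g_Q)^{1/8}\le C\min\Big\{\eps^{1/4}e^{-(\mu L)^{1/5}},\ L^de^{-c\mu L}\Big\}.
\]
\end{theorem}

These bounds are sharp in the following sense. By the \emph{Cauchy lattice} we mean $\mathbb{Z}^d$ with $q=1$, $h=1$ and force constants $1+V_e$ between nearest neighbors.

\begin{theorem}\label{T3}
Consider the Cauchy lattice with $d\ge2$ and $\eps\le\eps_0$.

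(a) If $-1\le\lambda<0$, then $\E\min(1,g_Q)^{1/8}\ge c\,\eps^{1/4}e^{-C\mu L}$ for every $Q$.

(b) If $0<\lambda\le1$ and $1\le\eps\sqrt\lambda\,L<4$, then $\E\min(1,g_Q)^{1/8}\ge c$.
\end{theorem}

As measured by this moment, the conductance of the Cauchy lattice on the unstable side stays of order $\eps^2$ on all scales up to $|\lambda|^{-1/2}$. Beyond that scale it decays exponentially, with a decay length of the same order. For any small $\lambda>0$ it reaches order one instead.

The result is not due to a lack of unstable modes near zero. Lloyd's argument~\cite{Lloyd} gives $\E(H-z)^{-1}=[(1-\ii\eps)\cL-z]^{-1}$ for ${\rm Im}\,z>0$, where $\cL\ge0$ is the lattice Laplacian. The density of states of the Cauchy lattice is therefore positive for all $\lambda<0$, and for $d\ge3$ it tends to a positive constant at $0^-$.

\paragraph{The scattering matrix and its inequality.} For $\lambda<0$ the operator $H_*$ is invertible, by (\ref{stable}). Put
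\[
S=1+2\ii\eps\,\cB^\dagger H_*^{-1}\cB,\qquad \omega_e=\frac{V_e+\ii\eps}{V_e-\ii\eps}.
\]
The matrix $S$ is symmetric, and it is unitary because $H_*^\dagger-H_*=2\ii\eps\cB\cB^\dagger$. The $\omega_e$ are independent phases. This change of variables is familiar from the kicked rotor~\cite{FGP}. Artificial damping and scattering matrices are also used in ref.~\onlinecite{OAI}.

Let $\omega_\Omega$ be the diagonal matrix with entries $\omega_e$ on $\Omega$ and $0$ elsewhere. To solve $H_\Omega u=\cB f$, write $u=H_*^{-1}\cB\varphi$ and $\psi=\varphi+2\ii\eps\cB^\dagger u$. We need $\varphi_e=f_e-(V_e+\ii\eps)\langle b_e,u\rangle$ on $\Omega$, and $\varphi_e=f_e$ elsewhere. Equivalently,
\begin{equation}
\psi=S\varphi,\qquad \varphi=\omega_\Omega\psi+(1-\omega_\Omega)f . \label{waves}
\end{equation}
The solution is $\psi=\Psi_\Omega(1-\omega_\Omega)f$, where
\[
\Psi_\Omega=(S^{-1}-\omega_\Omega)^{-1}.
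\]
This inverse and the similar ones below exist almost surely. In each case the relevant determinant is a polynomial in the phases that does not vanish at the origin.

We write $\Psi^{AB}_\Omega$ for the block with rows in $A$ and columns in $B$. For matrices, $\|\cdot\|$ is always the \emph{Hilbert--Schmidt} norm. Thus $g_Q=\|\Psi_{3Q\setminus Q}^{Q,(3Q)^c}\|^2$. The matrix $\Psi_\Omega$ is symmetric. Its restriction to the open springs is unitary, since for $f$ supported off $\Omega$ we have $\|\psi\|=\|\varphi\|$, and $|\psi_e|=|\varphi_e|$ on $\Omega$. If a further finite set $D$ is closed, the resolvent identity gives
\begin{equation}
\Psi_{\Omega\cup D}^{AB}
=\Psi_\Omega^{AB}+\Psi_\Omega^{AD}\,\omega_D\,\Psi_{\Omega\cup D}^{DB},
\qquad
\omega_D\Psi_{\Omega\cup D}^{DB}=R_U\Psi_\Omega^{DB}. \label{close}
\end{equation}
Here $U=\Psi_\Omega^{DD}$ is a contraction and $R_U=\omega_D(1-U\omega_D)^{-1}$.

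We use two properties of the law of a phase. There is $a=a(h)>0$ such that its density with respect to the uniform law is at least $a$, and
\begin{equation}
|\E(1-z\omega_e)^{-1}|\le1/a\qquad(|z|<1). \label{cauchy}
\end{equation}
The first holds because the Cauchy law of width $\eps$ makes $\omega_e$ uniform. For the second, Privalov's theorem shows that $h$ is the real part of a bounded holomorphic function in the lower half-plane. The map $V\mapsto\omega$ carries this function to the unit disc, and the Herglotz formula gives (\ref{cauchy}).

The constants in the next three lemmas do not depend on the number of springs.

\begin{lemma}\label{L1}
For any contraction $U$ on $\mathbb{C}^D$ and any vector $s$, the vector $\varphi=R_Us$ satisfies
\[
\E\big[\|\varphi\|^2-\|U\varphi\|^2\big]\le C\|s\|^2 .
\]
\end{lemma}

\pf By Fatou's lemma we may assume that $U$ is a strict contraction. Then $\psi=(1-U\omega_D)^{-1}s$ is holomorphic in the closed polydisc, and there
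\begin{equation}
\|\psi\|^2-\|U\omega_D\psi\|^2=2\,{\rm Re}\langle s,\psi\rangle-\|s\|^2 . \label{flux}
\end{equation}
It therefore suffices to prove $\|\E\psi\|\le C\|s\|$.

In the law of each phase, replace a uniform component of mass $a$ by an atom at $0$, and call the new product average $\E'$. The mean value property gives $\E'\psi=\E\psi$. As a function of $\omega_e$ alone, $\psi_e=\psi_e^0/(1-z\omega_e)$ with $|z|<1$, where $\psi_e^0$ is the value at $\omega_e=0$. By (\ref{cauchy}), $|\E\psi_e|\le a^{-1}\E'|\psi^0_e|$. Hence
\[
\|\E\psi\|^2\le a^{-2}\sum_e\E'|\psi_e^0|^2
=a^{-3}\,\E'\!\!\sum_{e:\,\omega_e=0}\!\!|\psi_e|^2
\le2a^{-3}\|s\|\,\|\E\psi\| .
\]
In the last step we bounded the sum by the left side of (\ref{flux}). \epf

Let $\E_D$ denote the average over the phases in $D$ only.

\begin{lemma}\label{L2}
If $A$, $D$ and $\Omega$ are disjoint, then
\[
\E_D\|\Psi_{\Omega\cup D}^{AB}\|^2\le C\|\Psi_\Omega^{A\cup D,B}\|^2 .
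\]
The same holds with rows and columns exchanged.
\end{lemma}

\pf Unitarity gives $\|\Psi_\Omega^{AD}\varphi\|^2\le\|\varphi\|^2-\|U\varphi\|^2$. Apply Lemma~\ref{L1} to each column in (\ref{close}). The last assertion follows from the symmetry of $\Psi$. \epf

The third lemma is a weak-type bound of the kind used in the continuum fractional moment method~\cite{AENSS}.

\begin{lemma}\label{L3}
For a fixed contraction $U$ and fixed matrices $X,Y$,
\[
{\rm Prob}\big(\|XR_UY\|>t\|X\|\,\|Y\|\big)\le C/t .
\]
\end{lemma}

\pf Take $\|X\|=\|Y\|=1$ and $t\ge1$, and let $U'=U(1-X^\dagger X/t)$. This is a contraction, and $\|\varphi\|^2-\|U'\varphi\|^2\ge\|X\varphi\|^2/t$. Lemma~\ref{L1} gives $\E\|XR_{U'}Y'\|^2\le Ct$, both for $Y'=Y$ and for $Y'=UX^\dagger$. So with probability at least $1-C/t$ both norms $\|XR_{U'}Y'\|$ are at most $t/2$. On that event we use
\[
XR_UY'=XR_{U'}Y'+t^{-1}(XR_UUX^\dagger)(XR_{U'}Y') .
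\]
With $Y'=UX^\dagger$ this gives $\|XR_UUX^\dagger\|\le t$. With $Y'=Y$ it then gives $\|XR_UY\|\le t$. \epf

Set $\theta(t)=\min(1,t)^{1/4}$. For two sets of springs, at least one of them finite, define
\[
F(A,B)=\sup_{\Omega\ {\rm finite}}\E\,\theta\big(\|\Psi_\Omega^{A\setminus\Omega,\,B\setminus\Omega}\|\big).
\]
This function is symmetric, and it is increasing and countably subadditive in each argument. The following inequality is the main step. It says that transmission from $A$ to $B$ needs either a direct jump over an intermediate layer, or two independent crossings.

\begin{proposition}\label{P1}
Let $P=I\cup\Sigma\cup O$ be a partition with $I$ and $\Sigma$ finite, and let $A\subset I$, $B\subset O$. Then
\begin{equation}
F(A,B)\le C\|S^{IO}\|^{1/4}+C\big[F(A,I^c)\,F(O^c,B)\big]^{2/3}. \label{central}
\end{equation}
\end{proposition}

\pf Fix $\Omega$, remove its springs from $A$ and $B$, and put
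\[
t=\|\Psi_\Omega^{AB}\|,\qquad
X=\|\Psi_{\Omega\cap I}^{A,I^c}\|,\qquad
Y=\|\Psi_{\Omega\cap O}^{O^c,B}\| .
\]
The variables $X$ and $Y$ are independent, with $\E\theta(X)\le F(A,I^c)$ and $\E\theta(Y)\le F(O^c,B)$. Open the layer $\Sigma$ and put
\[
t_0=\|\Psi_{\Omega\setminus\Sigma}^{AB}\|,\qquad
X'=\|\Psi_{\Omega\setminus\Sigma}^{A\Sigma}\|,\qquad
Y'=\|\Psi_{\Omega\setminus\Sigma}^{\Sigma B}\| .
\]
By (\ref{close}) with $D=\Omega\cap\Sigma$ and Lemma~\ref{L3},
\[
t\le t_0+Z_0X'Y',\qquad \E_\Sigma Z_0^{3/4}\le C .
\]
Lemma~\ref{L2}, applied first to $\Omega\cap O$ and then to $\Omega\cap I$, gives
\[
\E t_0^2\le C\,\E\|\Psi_{\Omega\cap I}^{AO}\|^2\le C\|S^{IO}\|^2 .
\]
The same lemma gives
\[
\E_OX'^2\le CX^2,\qquad \E_IY'^2\le CY^2,\qquad
\E_{I^c}t^2\le CX^2,\qquad \E_{O^c}t^2\le CY^2 .
\]
Hence the ratios $Z_1=X'/X$, $Z_2=Y'/Y$, $Z_3=t/X$ and $Z_4=t/Y$ have bounded second moments (we set $0/0=0$). Since $Z_1$ and $Z_2$ do not depend on the phases in $\Sigma$, the variable $Z=1+Z_0Z_1Z_2+Z_3+Z_4$ satisfies $\E Z^{3/4}\le C$.

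There are four cases, according to whether $X$ and $Y$ exceed $1$. In each of them
\[
\min(1,t)\le t_0+Z\min(1,X)\min(1,Y).
\]
Take the fourth root and apply H\"older's inequality with exponents $3$ and $3/2$. Using independence and $\theta\le1$, we get
\[
\E\theta(t)\le\E t_0^{1/4}+(\E Z^{3/4})^{1/3}\big[\E\theta(X)\,\E\theta(Y)\big]^{2/3},
\]
which proves (\ref{central}). \epf

The first term in (\ref{central}) involves the \emph{bare} matrix $S$. Resonances on smaller scales therefore cannot increase it by more than a constant factor, however many scales there are.

\paragraph{Solving the inequality.} We first estimate the bare term. This is where the stability of the background and the sum rule are used. The low-rank argument in the proof is a known one for elliptic operators~\cite{lowrank}.

\begin{lemma}\label{L4}
Let $\lambda<0$. Then $S-1$ has operator norm at most $C\eps$, and for every region $Y\subset(3Q)^c$,
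\begin{equation}
\|S^{QY}\|\le C\eps\,e^{-c\mu\,{\rm dist}(Q,Y)} . \label{bare}
\end{equation}
\end{lemma}

\pf The operator $H_*+\lambda$ is a sum over bonds as in (\ref{stable}), with bounded complex blocks, and
${\rm Re}\langle u,H_*u\rangle\ge\gamma\|\nabla u\|^2+|\lambda|\|u\|^2$.
Let $\chi$ be a bounded real function and $w=\chi u$. The contribution of a bond to $\langle w,H_*w\rangle-\langle\chi^2u,H_*u\rangle$ is at most
$C|\chi_i-\chi_j||u_j|(|w_i-w_j|+|\chi_i-\chi_j||u_i|)$ in modulus. Therefore
\begin{equation}
\frac\gamma2\|\nabla w\|^2+|\lambda|\|w\|^2\le{\rm Re}\langle\chi^2u,H_*u\rangle
+C\sum_{\rm bonds}(\chi_i-\chi_j)^2(|u_i|^2+|u_j|^2). \label{cacc}
\end{equation}

Let $u=H_*^{-1}\cB f$, with $f$ supported in an arbitrary region $Y$. Take $\chi_i=\exp[c\mu\min({\rm dist}(x_i,Y),N)]$. For small $c$ the last term of (\ref{cacc}) is absorbed on the left. The first term on the right is at most $C\|f\|(\|\nabla w\|+\mu\|w\|)$. Letting $N\to\infty$, we find for any region $T$
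\begin{equation}
\|\nabla u\|_T+\mu\|u\|_T\le Ce^{-c\mu\,{\rm dist}(T,Y)}\|f\| , \label{agmon}
\end{equation}
where $\|\nabla u\|_T$ includes the bonds with an end in $T$. This proves the bound on $S-1$. It also proves (\ref{bare}) for bounded $L$, since the rank is then bounded.

Now let $L$ be large and $Y\subset(3Q)^c$. For $0\le j\le2d$, let $Q_j$ be $Q$ thickened by $jL/4d$, so that $Q_{2d}=2Q$. Since $H_*u=0$ in $2Q$, a cutoff function in (\ref{cacc}) gives
\[
\|\nabla u\|_{Q_j}\le CL^{-1}\|u\|_{Q_{j+1}} .
\]
Fix an integer $1\le\ell\le L/4d$. Require $u$ to have zero mean on each cube of the grid $\ell\mathbb{Z}^d$ that meets $2Q$. These are at most $C(L/\ell)^d$ linear conditions on $f$. Particles in the same or in adjacent unit cells are bonded, so the Poincar\'e inequality of $\mathbb{Z}^d$ applies and gives
\[
\|u\|_{Q_{j+1}}\le C\ell\,\|\nabla u\|_{Q_{j+2}} .
\]
Use the last two inequalities $d$ times, and then (\ref{agmon}) with $T=2Q$:
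\[
\|\nabla u\|_Q\le C(\ell/L)^d\,e^{-c\mu\,{\rm dist}(Q,Y)}\|f\| .
\]
The rank of $S^{QY}$ is at most $CL^d$. Varying $\ell$ in the min-max principle, we conclude that its $n$-th singular value is at most $Cn^{-1}\eps\,e^{-c\mu\,{\rm dist}(Q,Y)}$ for every $n$. Summing the squares gives (\ref{bare}). \epf

Define $\tau(L)=\sup_QF(Q,(3Q)^c)$, the supremum being over cubes of side $L$. Then $\E\min(1,g_Q)^{1/8}\le\tau(L)$. For $L=1$ and $A=Q\setminus\Omega$, Lemma~\ref{L2} bounds the relevant second moment by $C\|S^{A,A^c}\|^2\le C\eps^2$. So $\tau(1)\le C\eps^{1/4}$.

Let $Q$ have side $4L$, and apply (\ref{central}) with $A=Q$ and $B=(3Q)^c$. Take for $I$ the cube $Q$ thickened by $L$, and for $O^c$ the cube $Q$ thickened by $3L$. Dividing into cubes of side $L$ gives
\[
F(A,I^c)\le4^d\tau(L),\qquad F(O^c,B)\le10^d\tau(L),\qquad \|S^{IO}\|\le C\eps e^{-c\mu L}.
\]
We obtain
\begin{equation}
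\tau(4L)\le C\eps^{1/4}e^{-c\mu L}+C\tau(L)^{4/3}, \label{rg}
\end{equation}
with constants independent of $L$ and $\lambda$.

We claim that, for a large constant $K$,
\begin{equation}
\tau(L)\le K\eps^{1/4}e^{-(\mu L)^{1/5}} . \label{tau}
\end{equation}
Choose $K$ so that this holds for $L=1$, and so that $Ce^{-cy}\le\frac K2e^{-(4y)^{1/5}}$ for all $y\ge0$. Then choose $\eps_0$ with $CK^{1/3}\eps_0^{1/12}\le\frac12$. Since $4^{1/5}<4/3$, inequality (\ref{rg}) carries (\ref{tau}) from $L$ to $4L$. This proves the first bound of Theorem~\ref{T2}.

\paragraph{Localization.} We now use (\ref{tau}) as a finite-volume criterion, in the spirit of ref.~\onlinecite{ASFH}. Fix the side $L$ by $1\le\mu L<4$. Let $|Q-Q'|$ be the distance between the centers of two cubes, in units of $L$. Fix a spring $y$, let $Q_y$ be its cube, and put $G(Q)=F(Q,\{y\})$. We show that
\begin{equation}
G(Q)\le Ce^{-c|Q-Q_y|}+C\eps^{1/8}\sum_{Q'}e^{-c|Q-Q'|}G(Q') . \label{linear}
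\end{equation}

Since $G\le1$, we may assume $y\notin5Q$. Fix $\Omega$ not containing $y$, and set $A=Q\setminus\Omega$, $I=3Q$ and $W=\Psi_{\Omega\cap I}$. By (\ref{close}),
\begin{equation}
\Psi_\Omega^{Ay}=W^{Ay}+\sum_{Q'\subset I^c}T_{Q'},\qquad
T_{Q'}=W^{AD}R_U\Psi^{Dy}_{\Omega\setminus D}, \label{expand}
\end{equation}
where $D=\Omega\cap Q'$ and $U=\Psi_{\Omega\setminus D}^{DD}$. We have
\[
\E\,\theta(\|W^{AQ'}\|)\le C\eps^{1/4}e^{-c|Q-Q'|}.
\]
This follows from (\ref{tau}) if $Q'\subset5Q$, and from Lemmas~\ref{L2} and \ref{L4} otherwise. With $Q'=Q_y$ it also bounds the first term of (\ref{expand}).

Let $\mathcal{G}$ be the event $\|W^{A,I^c}\|\le1$. It depends only on the phases in $I$, and by (\ref{tau}) it fails with probability at most $C\eps^{1/4}$. Average $T_{Q'}$ first over $D$, with Lemma~\ref{L3}. Then average over $I$, with the Cauchy--Schwarz inequality and Lemma~\ref{L2}. The result is
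\[
\E_{I\cup Q'}\big[1_{\mathcal G}\|T_{Q'}\|^{1/4}\big]
\le C\big[\E\,\theta(\|W^{AQ'}\|)\big]^{1/2}\,
\big\|\Psi^{I\cup Q',y}_{\Omega\setminus(I\cup Q')}\big\|^{1/4}.
\]
The last norm is at most $1$ by unitarity. So the mean of its fourth root is at most $G(Q')+\sum_{Q''\subset I}G(Q'')$. On the complement of $\mathcal G$ we do not expand. Cauchy--Schwarz and Lemma~\ref{L2} give directly
\[
\E\big[1_{\mathcal G^c}\|\Psi_\Omega^{Ay}\|^{1/4}\big]\le C\eps^{1/8}\sum_{Q''\subset I}G(Q'').
\]
Adding these bounds and taking the supremum over $\Omega$ proves (\ref{linear}).

For small $\eps_0$, the kernel in (\ref{linear}) has sum at most $1/2$ even after multiplication by $e^{c|Q-Q'|/2}$. Since $G$ is bounded, iteration gives
\begin{equation}
F(Q,\{y\})\le Ce^{-c|Q-Q_y|}, \label{expo}
\end{equation}
with a smaller $c$. For a cube of side at least $1/\mu$, sum (\ref{expo}) over the springs $y$ in it and over the small cubes outside its triple. This gives the second bound of Theorem~\ref{T2}. For smaller cubes that bound is trivial, so Theorem~\ref{T2} is proved.

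\medskip
\noindent{\sl Proof of Theorem~\ref{T1}.} All the estimates are uniform in $P$. Apply them to finite sets $P_n\ni y$ that increase to $P$, and let $H_n$ be the corresponding matrices (\ref{model}). By (\ref{close}), closing a single spring multiplies its row and its column by $(1-z\omega_e)^{-1}$, with $|z|\le1$. This factor has a bounded moment of order $1/4$, by Lemma~\ref{L3}. Closing $e$ and $y$ last, we deduce from (\ref{expo}) that
\[
\E|\Psi_{P_n}^{ey}|^{1/4}\le Ce^{-c\mu|x_e-x_y|}.
\]
By (\ref{waves}), the vector $u^{(n)}=(H_n-\lambda)^{-1}b_y$ equals $\sum_e\varphi_eH_*^{-1}b_e$, with $|\varphi_e|\le2|\Psi^{ey}_{P_n}|+2\delta_{ey}$. Together with (\ref{agmon}) this yields
\[
\E\Big(\sup_ie^{c\mu|x_i-x_y|}|u^{(n)}_i|\Big)^{1/4}\le C_\lambda ,
\]
uniformly in $n$. By Fatou's lemma the supremum is almost surely bounded along a subsequence. A pointwise limit $u$ then solves $(H-\lambda)u=b_y$ and decays at rate $c\mu$.

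By Fubini's theorem, almost surely such a solution exists for all $\lambda$ in a set $\mathcal{E}\subset(-\infty,0)$ of full Lebesgue measure. Remove from $\mathcal E$ the countably many eigenvalues of $H$.

We use the theorem of Simon and Wolff~\cite{SW}, with spectral averaging, in the following form. If $b\in{\rm Ran}(H-\lambda)$ for all $\lambda$ in a subset $\mathcal E$ of full measure of an interval, then for almost every real $v$ the spectral measure of $b$ for $H+vbb^\dagger$, restricted to the interval, is purely atomic and carried by $\mathcal E$.

Any eigenvector of $H+vb_yb_y^\dagger$ with eigenvalue in $\mathcal E$ is a multiple of the decaying solution $u$. Since $V_y$ has a density, we can absorb $v$ into it. Thus, almost surely and for every $y$, the spectral measure of $b_y$ for $H$ is atomic on $(-\infty,0)$, and all eigenvectors at its negative atoms decay as claimed.

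Finally, consider the smallest reducing subspace of $H$ that contains all the $b_y$. On its orthogonal complement $H$ acts as $H_0\ge0$, so there is no further negative spectrum. \epf

\paragraph{The threshold.} We turn to Theorem~\ref{T3}. For the Cauchy lattice $H_*=\kappa\cL-\lambda$, with $\kappa=1-\ii\eps$ and $\cL=\cB\cB^\dagger$. This operator is invertible also for $\lambda>0$, so (\ref{waves}) remains valid there.

Let $\Omega=3Q\setminus Q$, and let $f'$ and $f$ be unit vectors supported in $Q$ and $(3Q)^c$. The function $\langle f',\Psi_\Omega f\rangle$ of the $\omega_e$ is holomorphic and bounded by $1$ in the polydisc, and it equals $\langle f',Sf\rangle$ at the origin. The phases are now uniform, so subharmonicity gives
\begin{equation}
\E\min(1,g_Q)^{1/8}\ge\|S^{Q,(3Q)^c}\|_{\rm op}^{1/4}. \label{jensen}
\end{equation}

To bound this operator norm from below, let $v$ solve $(\kappa\cL-\lambda)v=0$ on $\mathbb{Z}^d$. Let $\chi$ be a cutoff function that is smooth on the scale $L$, equal to $1$ on $9Q$ and to $0$ outside $11Q$. Measure the coordinate $x_1$ from the center of mass of the sites of $Q$, and take $\chi$ even in $x_1$. Then
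\[
\rho=H_*(\chi v)=\kappa[\cL,\chi]v
\]
is supported in the shell $13Q\setminus7Q$.

\medskip
\noindent{\sl Proof of (a).} Take $v=\sinh(kx_1)/\sinh(k/2)$, with $4\kappa\sinh^2(k/2)=\mu^2$. For small $\eps$ we can choose $|k|\le C\mu$ and $|{\rm Im}\,k|\le{\rm Re}\,k$. The increments of $v$ along the first axis are $2\cosh[k(x_1+\frac12)]$, and have modulus at least $2$. So $\|\cB^\dagger(\chi v)\|_Q\ge L^{d/2}$.

Moreover $|\rho|\le CL^{-1}e^{C\mu L}$ pointwise, and $\rho$ sums to zero because it is odd. For $d\ge2$ the shell is connected and has Poincar\'e constant at most $CL$. By duality, $\rho=\cB f$ for some $f$ supported on the springs of the shell, with
\[
\|f\|\le CL\|\rho\|\le CL^{d/2}e^{C\mu L}.
\]
On $Q$ we have $Sf=2\ii\eps\cB^\dagger(\chi v)$. The operator norm in (\ref{jensen}) is therefore at least $c\eps e^{-C\mu L}$. \epf

\noindent{\sl Proof of (b).} Take $v=e^{\ii kx_1}$, with $4\kappa\sin^2(k/2)=\lambda$. We can choose $|k|$ of order $\sqrt\lambda$ and $|{\rm Im}\,k|\le C\eps\sqrt\lambda\le C/L$. Then $|v|$ is bounded above and below on $15Q$.

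The function $u=\chi v+\rho/\lambda$ solves $H_*u=\cB f$ with $f=\kappa\cB^\dagger\rho/\lambda$. This $f$ is supported outside $3Q$. Since $\sqrt\lambda L\ge1$, we have $|\cB^\dagger\rho|\le C\lambda/L$ pointwise, and so $\|f\|\le CL^{d/2-1}$. On the other hand, $\|\cB^\dagger u\|_Q\ge c\sqrt\lambda L^{d/2}$. The operator norm in (\ref{jensen}) is therefore at least $c\eps\sqrt\lambda L\ge c$. \epf

To summarize, weak independent disorder with Cauchy-like tails, added to a uniformly stable network, leaves every unstable mode localized in any dimension. For the Cauchy lattice in $d\ge2$ the decay length of the conductance diverges at zero frequency, with exponent $1/2$ in $|\lambda|$. Below that length the conductance keeps the same order of magnitude, as in Levitov's picture of a critical state. The low-temperature regime proposed in ref.~\onlinecite{BL} is thus realized in a finite-dimensional model.

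Three questions remain open. We have not shown that the stable modes near zero are extended in infinite volume. The $V^{-2}$ tails are used in Lemma~\ref{L1}, so Gaussian or bounded force constants need a further idea. Lastly, the destabilizing terms are independent, as the matrix elements are in ref.~\onlinecite{source}, whereas in a true liquid they are functions of the particle positions.

\end{document}
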